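# The Missing Factor in Hoeffding's Inequality and an Exact Strong Law under Factorization of Upper Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Cozman's Hoeffding inequality and strong law of large numbers can be improved under their factorization hypothesis, for variables in $[-1,1]$ and sets of countably additive measures. For arbitrary bounds on the imprecision of the marginals, we find the worst-case upper probability of a deviation $x\sqrt n$, $1\le x\le n^{1/4}$, up to absolute constants. We also find the exact worst-case integral test for nondecreasing normalized boundaries. Imprecise coins are extremal in both results. For coins of any fixed positive imprecision, the classical factor $1/x$ is lost as $n$ grows, and the critical coefficient of $\ln\ln\ln n$ in the law of the iterated logarithm is $4$ instead of $3$. If the $n$th coin has imprecision $\alpha/n$, the coefficient is $3+\min(2\alpha,1)$.

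## 1 Introduction

This paper asks whether the bounds that Cozman [3] obtains for upper expectations can be sharpened. We take variables $X_1,X_2,\dots$ with values in $[-1,1]$, and the upper expectation $\overline E$ of a set of countably additive probability measures. Our assumption is *factorization*: for all $n$ and all bounded Borel functions $f_i\ge0$,

$$\overline E\Big[\prod_{i=1}^n f_i(X_i)\Big]\le\prod_{i=1}^n\overline E[f_i(X_i)].\tag{1}$$

For a single measure this is stochastic independence. Cozman derives it from epistemic irrelevance and disintegrability. With $S_n=\sum_{i\le n}(X_i-\overline E[X_i])$, his Theorem 1 shows that Assumption (1) alone gives

$$\overline P(S_n\ge x\sqrt n)\le e^{-x^2/2}.\tag{2}$$

His Theorem 2 gives the same bound under *weak irrelevance*, which requires that the past leave the lower and upper expectations of each $X_i$ unchanged. Either theorem yields laws of large numbers of the kind proved by De Cooman and Miranda [4].

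For independent variables, Hoeffding's bound [8] is too large by a factor of order $x$ [14]. Pinelis [12] recovers this missing factor for supermartingales, and hence under weak irrelevance. The matching refinement of the strong law is the Kolmogorov–Erdős–Feller test [5, 6], whose martingale version is in [13]. For independent fair signs and nondecreasing $\psi_n\ge1$, it says that $S_n\ge\psi_n\sqrt n$ happens infinitely often with probability zero or one according as

$$\sum_n\frac{\psi_n}{n}e^{-\psi_n^2/2}\tag{3}$$

converges or diverges.

Less is known under Assumption (1). Chen, Wu and Li [2] prove a strong law when it holds with equality. Zhang [15] proves exponential inequalities and an upper law of the iterated logarithm under a weaker condition; that law concerns only the leading term of the boundary. The recent limit laws of Zhang and Song [16] use Peng's stronger notion of independence. For binary variables, one-sided product constraints are known to give Chernoff bounds [9]. Linial and Luria [11] sharpen these with a binomial-moment inequality and identify its case of equality. Their constraints correspond to coins whose lower probability of heads is zero, and in that extreme case the sharpness of (2) should be credited to them.

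We show that the answer depends on how imprecise the marginals are. Let $X_i$ have imprecision at most $\delta_i$. For a coin, imprecision is the width of the probability interval; Section 2 gives the general definition. Writing $[n]=\{1,\dots,n\}$, define for $x\ge1$

$$M_n(x)=\min_{F\subseteq[n]}\Big(\frac1x+\sqrt{\frac{|F|}{n}}\Big)\prod_{i\in[n]\setminus F}(1+\delta_i).\tag{4}$$

In Section 3 we prove that, for $1\le x\le n^{1/4}$, the best replacement for the right side of (2) is $M_n(x)e^{-x^2/2}$, up to absolute constants. Section 4 contains the main result: in the worst case, Expression (3) must be replaced by

$$I(\psi)=\sum_n\frac{\psi_n^2}{n}\,M_n(\psi_n)\,e^{-\psi_n^2/2}.\tag{5}$$

No regularity is required of the sequence $\delta_i$. In particular, Cozman's Theorems 1 and 2 have the same conclusion, but only the second can be improved by more than a constant for all marginals throughout this range of $x$.

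## 2 Imprecision, factorization, and coins

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\ln_2n=\ln\ln n$ and $\ln_3n=\ln\ln\ln n$. The law of independent fair signs is $U$, a sum of $k$ such signs is $W_k$, and $Z$ is a standard normal variable.

We use Pinelis's inequality [12, Cor. 2.2 and Thm. 3.1]. Let $T_0=0,T_1,\dots,T_m$ be a martingale, each of whose increments lies in an interval of length $2$ determined by the past. Then for every real $r$,

$$P\Big(\max_{0\le k\le m}T_k\ge r\Big)\le6\,P(\sqrt m\,Z\ge r).\tag{6}$$

### 2.1 Imprecision and the missing factor

We say that $X_i$ has *imprecision at most* $\delta_i$ if some probability measure $Q_i$ on $[-1,1]$ satisfies

$$\overline E[f(X_i)]\le(1+\delta_i)E_{Q_i}[f]\quad\text{for all bounded Borel }f\ge0.\tag{7}$$

The value $\delta_i=\infty$ is allowed and imposes no condition. If $X_i$ takes finitely many values, the least admissible $\delta_i$ is $\sum_z\overline P(X_i=z)-1$.

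**Lemma 1.** *Let $1\le x\le x'$.*

*(a) We have $1/x\le M_n(x)\le2$ and $M_n(x')\le M_n(x)\le(x'/x)M_n(x')$. Also, $\sqrt n\,M_n(x)$ is nondecreasing in $n$.*

*(b) A minimizing set $F$ in (4) satisfies $\sum_{i\in[n]\setminus F}\delta_i\le2x$.*

*(c) Let $M_n'$ be defined from numbers $0\le\delta_i'\le\delta_i$. Suppose that whenever $\sum_{i\in[n]\setminus F}\delta_i'\le2x$, at most $|F|+4n/x^2$ indices in $[n]\setminus F$ have $\delta_i'\ne\delta_i$. Then $M_n(x)\le3M_n'(x)$.*

*Proof.* In (a), take $F=[n]$ for the bound $2$. For monotonicity in $n$, intersect a subset of $[n+1]$ with $[n]$. The other claims are immediate.

For (b), the sum is at most $\prod_{i\notin F}(1+\delta_i)\le xM_n(x)\le2x$.

For (c), take a minimizer $F$ for $M_n'(x)$ and add to it every index with $\delta_i'\ne\delta_i$. By (b), the new set has at most $2|F|+4n/x^2$ elements. So the first factor in (4) at most triples, and the product does not increase. $\Box$

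**Example 1.** Let all $\delta_i$ equal $\delta<\infty$. The logarithm of the quantity minimized in (4) is concave in $|F|$, so

$$M_n(x)=\min\{1+1/x,\ (1+\delta)^n/x\}.$$

Now let $\delta_i=\alpha/i$ with $\alpha\ge0$. The best set of size $k$ is $[k]$. It gives a value of order $(1/x+\sqrt v)v^{-\alpha}$, where $v=(k+1)/n$. Hence for $1\le x\le n^{1/4}$, the factor $M_n(x)$ has order $x^{\min(2\alpha,1)-1}$, with constants depending on $\alpha$.

### 2.2 Factorizing coins

Take *caps* $p_i(1),p_i(-1)\in[1/2,1]$. Consider the set of all laws of variables $X_i\in\{-1,1\}$ such that, for every finite $A$ and all signs $z_i$,

$$P(X_i=z_i\text{ for all }i\in A)\le\prod_{i\in A}p_i(z_i).\tag{8}$$

This set contains $U$. When all caps are equal, its members are the blockwise-dense distributions of [7].

**Lemma 2.** *(a) The upper expectation of this set satisfies Assumption (1) with equality, and $\overline P(X_i=z)=p_i(z)$.*

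*(b) Draw the coordinates in a finite set $J$ from a law satisfying (8). Given them, draw the other coordinates from a law that satisfies (8) and may depend on the first draw. Then the joint law satisfies (8).*

*Proof.* (a) Write $f_i(X_i)=\alpha_i+\beta_i1\{X_i=z_i\}$ with $\alpha_i,\beta_i\ge0$. Expanding the product and using (8),

$$E_P\Big[\prod_if_i(X_i)\Big]\le\prod_i\big(\alpha_i+\beta_ip_i(z_i)\big).$$

A product measure with $P(X_i=z_i)=p_i(z_i)$ belongs to the set and attains this bound.

(b) Apply (8) conditionally to $A\setminus J$, and then to $A\cap J$. $\Box$

Our examples lie in the set $K(\delta)$ given by the caps

$$p_i(1)=\tfrac12,\qquad p_i(-1)=\tfrac12+\min(\delta_i,\tfrac12).$$

Here $X_i$ has imprecision $\min(\delta_i,1/2)$ and $\overline E[X_i]=0$, so $S_n=X_1+\dots+X_n$. Lemma 2(b) does not require $J$ to come first in time. We will draw the future first and then adapt the past to it.

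## 3 Concentration inequalities

### 3.1 The upper bound

The set $F$ in (4) collects the variables that we treat by Hoeffding's method. The others are replaced by independent variables, at a price of $1+\delta_i$ each.

**Theorem 1.** *If variables $X_i\in[-1,1]$ satisfy Assumption (1) and have imprecisions at most $\delta_i$, then for $1\le x\le n^{1/4}$,*

$$\overline P\Big(\max_{k\le n}S_k\ge x\sqrt n\Big)\le C\,M_n(x)\,e^{-x^2/2}.$$

*Proof.* As $M_n(x)\ge1/x$, we may assume $x\ge4$. Take a minimizing $F$ in (4), and add one index to it if it is empty. With $m=|F|$ and $w=\prod_{i\notin F}(1+\delta_i)$, we have

$$(1/x+\sqrt{m/n})\,w\le2M_n(x),\qquad\sum_{i\notin F}\delta_i\le2x.$$

Put $Y_i=X_i-\overline E[X_i]$. Let $V$ be the largest partial sum of $(Y_i)_{i\in F}$ and $R$ the largest partial sum of $(Y_i)_{i\notin F}$, empty sums included. Then $\max_kS_k\le V+R$.

Fix a measure $P$ in the given set. Write $X'=(X_i)_{i\notin F}$ and $Q=\bigotimes_{i\notin F}Q_i$. Hoeffding's lemma gives $\overline E[e^{\lambda Y_i}]\le e^{\lambda^2/2}$ for $\lambda\ge0$. By (1) and (7), for $\lambda_i\ge0$ and a Borel rectangle $A$,

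$$E_P\Big[1\{X'\in A\}\exp\sum_{i\in F}\lambda_iY_i\Big]\le w\,Q(A)\exp\sum_{i\in F}\lambda_i^2/2.$$

Both sides are finite measures in $A$, so the inequality extends to all Borel sets. If $Q(A)>0$, apply Lemma 4 of the Appendix to the measure $P(\,\cdot\cap\{X'\in A\})/(wQ(A))$. This gives

$$P(X'\in A,\ V\ge s)\le Cw\,Q(A)\,e^{-s_+^2/(2m)},$$

which also holds when $Q(A)=0$. Partition the range of $R$ into intervals, apply this bound on each, and let the mesh tend to zero. We obtain

$$P(V+R\ge x\sqrt n)\le Cw\,E_Q[\chi(R)],\qquad\chi(r)=e^{-(x\sqrt n-r)_+^2/(2m)}.$$

Let $q_i$ be the mean of $Q_i$. Expression (7) with $f(z)=1-z$ yields

$$1-\overline E[X_i]\le(1+\delta_i)(1-q_i),$$

so $q_i-\overline E[X_i]\le2\delta_i$. Thus $R$ exceeds the largest partial sum of $(X_i-q_i)_{i\notin F}$ by at most $4x$. With $\sigma=\sqrt{n-m}$, Expression (6) gives $Q(R\ge r)\le6P(\sigma Z+4x\ge r)$ for all $r$.

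The function $\chi$ is nondecreasing and vanishes at $-\infty$. Setting $b=x\sqrt n-4x$, we get

$$E_Q[\chi(R)]\le6P(\sigma Z\ge b)+6E\big[e^{-(b-\sigma Z)^2/(2m)}\big]=6P(\sigma Z\ge b)+6\sqrt{m/n}\,e^{-b^2/(2n)}.$$

Since $b\ge(x-4/x)\sqrt n$, this is at most $C(1/x+\sqrt{m/n})e^{-x^2/2}$. $\Box$

### 3.2 The lower bound

We want a density with a tall, narrow peak at the threshold. The difficulty is that (8) must hold exactly, even when the caps barely exceed $1/2$. We therefore add a broad peak at the origin, so that no shift of the sum can raise the average of the density.

**Lemma 3.** *Let $m$ be a positive integer, $\ell\ge1$ and $y=\sqrt m/\ell$. Suppose $8\le g\le y$ and $t\ge y\sqrt m/2$. There is a function $h\ge0$ such that $E[h(W_m)]=1$, $h\ge cg$ on $[t,t+\ell]$, and for all real $u$ and $0\le k\le m$,*

$$E[h(u+W_k)]\le1+g\ell\,\min\Big\{\frac1{\ell+\sqrt k},\ \sum_{k<i\le m}i^{-3/2}\Big\}.\tag{9}$$

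*Proof.* We use the Fejér kernel

$$\kappa(v)=\Big(\frac{\sin(v/2)}{v/2}\Big)^2=2\int_0^1(1-s)\cos(sv)\,ds.$$

It satisfies $0\le\kappa(v)\le\min(1,4/v^2)$ and $1-\kappa(v)\ge c\min(1,v^2)$, and $\kappa\ge1/2$ on $[-2,2]$. For $r\ge1$,

$$E\Big[\kappa\Big(\frac{u+W_k}{r}\Big)\Big]=2r\int_0^{1/r}(1-r\xi)\cos(\xi u)\cos^k\xi\,d\xi.\tag{10}$$

For an absolute constant $\Gamma>0$ to be chosen, put

$$f(z)=y\,\kappa\Big(\frac{z-t}{\ell}\Big)+\Gamma\,\kappa\Big(\frac z{\sqrt m}\Big),\qquad\Phi_k(u)=E[f(u+W_k)].$$

We first locate the maximum of $\Phi_m$. On $[0,1]$ we have $0<\cos\xi\le e^{-\xi^2/2}$. As $y\ell=\sqrt m$, Expression (10) shows that the first term of $\Phi_m(u)$ lies in $[0,3]$ for every $u$. If $|u|\le\sqrt m$, then $t-u-W_m\ge y^2\ell/4$ unless $W_m>y\sqrt m/8$. For such $u$, the first term is therefore at most

$$y\big(e^{-y^2/128}+64y^{-4}\big)\le C/y^2.$$

Next, $\cos^m\xi\ge1/2$ for $0\le\xi\le1/\sqrt m$. By (10), the second term of $\Phi_m(u)$ lies below its value at $0$ by at least

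$$\tfrac12\Gamma\big(1-\kappa(u/\sqrt m)\big)\ge c\,\Gamma\min(1,u^2/m).$$

Since $\ell^2/m=1/y^2$, a large enough $\Gamma$ gives $\Phi_m(u)\le\Phi_m(0)$ whenever $|u|\ge\ell$. So $\Phi_m$ attains its maximum at some $u^*\in[-\ell,\ell]$.

We now compare $\Phi_k$ with $\Phi_m$. By (10), for all $u$,

$$|\Phi_k(u)-\Phi_m(u)|\le2(1+\Gamma)\sqrt m\int_0^{1/\ell}(\cos^k\xi-\cos^m\xi)\,d\xi.$$

The integral is at most $\int_0^{1/\ell}e^{-k\xi^2/2}d\xi\le C/(\ell+\sqrt k)$. By telescoping, it is also at most

$$\sum_{k<i\le m}\int_0^1\frac{\xi^2}2e^{-(i-1)\xi^2/2}\,d\xi\le C\sum_{k<i\le m}i^{-3/2}.$$

Finally, for a small absolute constant $\epsilon>0$, define

$$h(z)=1+\frac{\epsilon g}{y}\big(f(z+u^*)-\Phi_m(u^*)\big).$$

Then $E[h(W_m)]=1$. If $\epsilon(3+\Gamma)\le1$, we have $h(z)\ge(\epsilon g/y)f(z+u^*)$. This is nonnegative, and at least $\epsilon g/2$ on $[t,t+\ell]$. By the choice of $u^*$,

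$$E[h(u+W_k)]\le1+\frac{\epsilon g}{y}\big(\Phi_k(u+u^*)-\Phi_m(u+u^*)\big).$$

As $\sqrt m/y=\ell$, Expression (9) follows for small enough $\epsilon$. $\Box$

**Theorem 2.** *For any $\delta_i\in[0,\infty]$ and $1\le x\le n^{1/4}$, there is $P\in K(\delta)$ such that*

$$P(S_n\ge x\sqrt n)\ge c\,M_n(x)\,e^{-x^2/2}.$$

*Proof.* Only the first $n$ coordinates matter; the later ones can be independent and fair.

*Step 1: reducing the imprecisions.* Let $\tau$ be the largest number in $(0,1/2]$ with $\sum_{i\le n}\min(\delta_i,\tau)\le4x$, and put $\delta_i'=\min(\delta_i,\tau)$. If $\sum_{i\notin F}\delta_i'\le2x$, then at most $2x/\tau$ indices outside $F$ have been changed.

When $\tau=1/2$, this number is at most $4x\le4n/x^2$. When $\tau<1/2$, the $\delta_i'$ sum to exactly $4x$, so $2x/\tau\le|F|$. In both cases Lemma 1(c) applies, and $K(\delta')\subseteq K(\delta)$. After reordering, we may thus assume

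$$\tfrac12\ge\delta_1\ge\dots\ge\delta_n,\qquad\sum_{i\le n}\delta_i\le4x.$$

Put $\ell=\sqrt n/x\ge x$ and $g=xM_n(x)/100$. By Stirling's formula, for every attainable $s$ with $|s|\le3n^{3/4}$,

$$U(S_n=s)\ge c\,n^{-1/2}e^{-s^2/(2n)}.\tag{11}$$

In particular $U(S_n\ge x\sqrt n)\ge cx^{-1}e^{-x^2/2}$, so $P=U$ works if $g<8$. From now on $g\ge8$, which forces $x\ge400$.

*Step 2: choosing the coordinates to modify.* Let $k_0=\lceil g^2\ell^2\rceil\le n$. Choose $m\in[k_0,n]$ to maximize

$$\sum_{k_0<i\le m}(\delta_i-g\ell\,i^{-3/2}).$$

Put $y=\sqrt m/\ell\ge g$ and $w_k=\prod_{k<i\le m}(1+\delta_i)$. Maximality gives

$$\sum_{m<i\le n}\delta_i\le\frac{2g\ell}{\sqrt m}\le2,\qquad w_k\ge1+g\ell\sum_{k<i\le m}i^{-3/2}\quad(k_0\le k\le m).$$

For $k<k_0$, taking $F=[k]$ in (4) gives $100g\le e^2(1+\sqrt k/\ell)w_k$. Also $\ell+\sqrt k\le2g\ell$. Hence

$$w_k\ge\frac{3g\ell}{\ell+\sqrt k}\ge1+\frac{g\ell}{\ell+\sqrt k}.$$

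So $w_k$ is at least the right side of (9) for every $0\le k\le m$.

Take $h$ from Lemma 3, for any $t\ge y\sqrt m/2$, and give $X_1,\dots,X_m$ the density $h(S_m)$ with respect to $U$. An assignment of signs with sum $u$ to a set $A$ of $m-k$ coordinates then has probability

$$2^{-|A|}E[h(u+W_k)]\le2^{-|A|}w_k\le\prod_{i\in A}\frac{1+\delta_i}2.$$

Thus (8) holds with the *symmetric caps* $p_i(\pm1)=(1+\delta_i)/2$.

*Step 3: placing the peak.* Let $b=x\sqrt n+16\ell$. Toss $X_{m+1},\dots,X_n$ fairly and set $t=b-\sum_{m<i\le n}X_i$. If $t\ge y\sqrt m/2$, draw $X_1,\dots,X_m$ as in Step 2; otherwise toss them fairly. By Lemma 2(b), the resulting law $P_0$ satisfies (8) with the symmetric caps.

Consider the event

$$H=\{b\le S_n\le b+\ell,\ \ S_m\ge(y-2)\sqrt m\}.$$

On $H$ we have $t\le S_m\le t+\ell$ and $t\ge(y-3)\sqrt m\ge y\sqrt m/2$. So $dP_0/dU\ge cg$ on $H$.

Under $U$, given $S_n=s\ge b$, the sum $S_m$ has mean $sm/n\ge y\sqrt m$ and variance at most $m$. Chebyshev's inequality and (11) give $U(H)\ge cx^{-1}e^{-x^2/2}$. Therefore

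$$P_0(S_n\ge b)\ge c\,M_n(x)e^{-x^2/2}.$$

*Step 4: restoring the caps of $K(\delta)$.* Draw from $P_0$, and then independently turn each $X_i=1$ into $-1$ with probability $\delta_i/(1+\delta_i)$. Given $X_i$, the outputs $1$ and $-1$ have probabilities

$$\frac{1\{X_i=1\}}{1+\delta_i}\qquad\text{and}\qquad\frac{\delta_i+1\{X_i=-1\}}{1+\delta_i}.$$

Under the symmetric caps, these functions have upper expectations $1/2$ and at most $1/2+\delta_i$. By Lemma 2(a), the law $P$ of the output belongs to $K(\delta)$.

Whatever the input, the expected decrease of the sum is at most $2\sum_i\delta_i\le8\ell$. So the decrease is at most $16\ell$ with conditional probability at least $1/2$. Hence $P(S_n\ge x\sqrt n)\ge P_0(S_n\ge b)/2$. $\Box$

## 4 The exact rate in the strong law of large numbers

Theorem 2 raises the probability of a deviation at one prescribed time. For the strong law, a single measure must achieve the same gain at many times that share their past. We scan backwards from the future, tossing fair coins until a crossing of the boundary comes within reach. Only then do we use the imprecision of the earlier coins.

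**Theorem 3.** *Let $\delta_i\in[0,\infty]$ be arbitrary, let $\psi_n\ge1$ be nondecreasing, and define $I(\psi)$ by (5).*

*(a) If $I(\psi)<\infty$, then for all variables $X_i\in[-1,1]$ that satisfy Assumption (1) and have imprecisions at most $\delta_i$,*

$$\overline P(S_n\ge\psi_n\sqrt n\text{ infinitely often})=0.$$

*(b) If $I(\psi)=\infty$, then there is $P\in K(\delta)$ such that*

$$P(S_n\ge\psi_n\sqrt n\text{ infinitely often})=1.$$

*Proof.* Finitely many terms of $\psi$ are irrelevant. We first assume that $\psi_n\to\infty$ and $\psi_n^2\le4\ln_2n$, and in part (b) also that $\psi_n^2\ge\ln_2n$. These restrictions are removed in Step 6.

*Step 1: condensing the series.* Put

$$x_k=\psi_{4^k},\qquad a_k=x_k^2\,M_{4^k}(x_k)\,e^{-x_k^2/2}.$$

Call $k$ *regular* if $x_{k+2}^2-x_{k-1}^2\le1$. Within a residue class modulo $3$, the value $x_{k-1}^2$ grows by more than $1$ from one irregular index to the next. Hence

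$$\sum_{k\text{ irregular}}x_{k-1}^2e^{-x_{k-1}^2/2}<\infty.\tag{12}$$

By Lemma 1(a), the terms of $I(\psi)$ with $4^{k-1}<n\le4^k$ always sum to at most $Cx_{k-1}^2e^{-x_{k-1}^2/2}$. If $k$ is regular, they sum to at most $Ca_k$, while those with $4^k<n\le4^{k+1}$ sum to at least $ca_k$. Therefore

$$I(\psi)<\infty\iff\sum_{k\text{ regular}}a_k<\infty.\tag{13}$$

*Step 2: proof of (a).* Let $k$ be large and $x=x_{k-1}$. Cover $[4^{k-1},4^k]$ by at most $Cx^2$ intervals $[(1-x^{-2})n,\,n]$, with integers $n\in[4^{k-1},4^k]$. For $j\ge4^{k-1}$ in such an interval, $\psi_j\sqrt j\ge(x-1/x)\sqrt n$.

By Theorem 1 and Lemma 1(a), a crossing in $[4^{k-1},4^k]$ has upper probability at most $Cx^2M_{4^k}(x)e^{-x^2/2}$. These bounds are summable by (12) and (13). The Borel–Cantelli lemma, applied to each measure in the set, proves (a).

Note that $I(2\sqrt{\ln_2n})<\infty$ for every choice of $\delta$, because $M_n\le2$.

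*Step 3: preparations for (b).* Put $\delta_i'=\min(\delta_i,1/(2\sqrt i))$. We will construct $P\in K(\delta')\subseteq K(\delta)$. Under $K(\delta')$, the variables $-X_i$ satisfy Assumption (1) and $\overline E[-X_i]\le i^{-1/2}$. By (a), every $P\in K(\delta')$ gives probability one to the event that

$$S_N\ge-3\sqrt{N\ln_2N}\quad\text{for all large }N.\tag{14}$$

Take a large integer $k_0$. Define $k_{s+1}=k_s+\lceil\ln k_s\rceil$ for $s\ge0$, and $N_s=4^{k_{s-1}+1}$ for $s\ge1$. By (13), the series

$$\sum_s\ \sum_{\substack{k_s\le k<k_{s+1}\\k\text{ regular}}}a_k\tag{15}$$

diverges over the even $s$ or over the odd $s$. Keep only the $s$ of such a parity.

The *stretches* $(N_s,\,N_s+4^{k_{s+1}}]$ are then disjoint, since $N_s+4^{k_{s+1}}\le N_{s+2}$. We make the stretches independent and toss all other coins fairly. It suffices to enforce (8) within each stretch.

Fix $s$ and write $N=N_s$. For $k_s\le k<k_{s+1}$, write $n=4^k$. If $k_0$ is large enough, then $\ln k\le x_k^2\le5\ln k$, $k\le2k_{s-1}$, and $N/n\le4/k_{s-1}$. Enlarging $k_0$, we also have

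$$N\le n/x_k^6,\qquad N+4x_k\sqrt n\le4n/x_k^2,\qquad\sum_{k_s\le k<k_{s+1}}e^{-x_k^2/36}\le\tfrac12.\tag{16}$$

*Step 4: the law of one stretch.* Put $z_k=x_k+1/x_k$ and

$$t_k=\min_{2n\le j\le4n}\big(z_k\sqrt j-(S_{N+j}-S_{N+n})\big).$$

This depends only on the block $B_k=(N+4^k,\,N+4^{k+1}]$. It is the amount that the coins in $J_k=(N,\,N+4^k]$ must contribute to produce a crossing. For regular $k$, let

$$D_k=\{z_k\sqrt n/4\le t_k\le z_k\sqrt n\},$$

and for irregular $k$ let $D_k$ be empty.

Toss the blocks $B_k$ fairly, in the order $k=k_{s+1}-1,\dots,k_s$. Stop at the first $k$ for which $D_k$ occurs. Then draw all $n$ coins in $J_k$ from the law of Theorem 2, for the imprecisions $(\delta_i')_{i\in J_k}$ and the deviation $v=t_k/\sqrt n$. This is allowed because $1\le v\le n^{1/4}$. If no $D_k$ occurs, toss the remaining coins fairly. By repeated use of Lemma 2(b), the law of the stretch satisfies (8) with the caps of $K(\delta')$.

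Call level $k$ *successful* if we stop there and $\sum_{i\in J_k}X_i\ge t_k$.

*Step 5: success occurs infinitely often.* Let $M^J(v)$ be the factor (4) for the $n$ coins in $J_k$. Let $M_n''$ be the factor for $\delta_i''=\delta_i'1\{i>N\}$, $i\le n$. Intersecting subsets of $J_k$ with $[n]$, and using $v\le2x_k$, gives

$$M^J(v)\ge M_n''(v)\ge M_n''(x_k)/2.$$

An index $i\le n$ with $\delta_i''\ne\delta_i$ has $i\le N$ or $\delta_i''\ge1/(2\sqrt n)$. So if $\sum_{i\notin F}\delta_i''\le2x_k$, at most $N+4x_k\sqrt n$ such indices lie outside $F$. By (16) and Lemma 1(c), $M^J(v)\ge M_n(x_k)/6$.

Given the tossed blocks and a stop at level $k$, the probability of success is therefore at least

$$c\,M_n(x_k)\,e^{-v^2/2}\ge c\,x_kM_n(x_k)\,U(W_n\ge v\sqrt n).$$

The last inequality uses (6) and $v\ge x_k/4$.

We now apply Lemma 5 of the Appendix, with $x=z_k$. Its first inequality and (16) show that the scan reaches level $k$ with probability at least $1/2$. Given that it does, $B_k$ is tossed fairly. Averaging over $B_k$ and using the second inequality of Lemma 5, a regular level $k$ is successful with probability at least

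$$c\,x_kM_n(x_k)\cdot z_ke^{-z_k^2/2}\ge c\,a_k.$$

Within a stretch, at most one level is successful. The stretches are independent and the series (15) diverges. So with probability one, infinitely many stretches contain a successful level.

At a successful level, $S_{N+j}-S_N\ge z_k\sqrt j$ for some $j\in[2n,4n]$. Regularity gives $\psi_{N+j}\le x_{k+2}\le x_k+1/(2x_k)$. In all late stretches, (14) gives $S_N\ge-3x_k\sqrt N$. By (16),

$$S_{N+j}-\psi_{N+j}\sqrt{N+j}\ \ge\ \frac{\sqrt n}{2x_k}-5x_k\sqrt N\ \ge\ \sqrt n\Big(\frac1{2x_k}-\frac5{x_k^2}\Big)\ \ge\ 0.$$

This proves (b).

*Step 6: general boundaries.* We use the customary truncations. Let $\psi_n'=\min(\psi_n,2\sqrt{\ln_2n})$. The indices with $\psi_n'\ne\psi_n$ contribute a finite amount to both $I(\psi)$ and $I(\psi')$, so the two series converge together.

If they converge, then $\psi_n'\to\infty$, because $M_n(x)\ge1/x$. Part (a) for $\psi'$ then implies part (a) for $\psi$.

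If they diverge, let $\psi_n''=\max(\psi_n',\sqrt{\ln_2n})$. Either $\psi''$ eventually equals $\psi'$, or $\psi_n''=\sqrt{\ln_2n}$ for infinitely many $n$. For each such $n$, the $n$th partial sum of $I(\psi'')$ is at least $c\,e^{-(\ln_2n)/2}\ln n=c\sqrt{\ln n}$. In both cases $I(\psi'')=\infty$.

So under some $P\in K(\delta)$, the boundary $\psi_n'\sqrt n$ is almost surely crossed infinitely often. By (a), the boundary $2\sqrt{n\ln_2n}$ is crossed only finitely often. Hence $\psi_n\sqrt n$ is crossed infinitely often. $\Box$

**Corollary 1.** *Let $A_\beta$ be the event that $S_n\ge\sqrt{n(2\ln_2n+\beta\ln_3n)}$ infinitely often.*

*(a) For variables in $[-1,1]$ satisfying Assumption (1), $\overline P(A_\beta)=0$ whenever $\beta>4$. For the coins $K(\delta)$ with any constant positive imprecision, $\overline P(A_4)=1$.*

*(b) For the coins $K(\delta)$ with $\delta_n=\alpha/n$ and $\alpha\ge0$, $\overline P(A_\beta)$ equals $0$ if $\beta>3+\min(2\alpha,1)$, and equals $1$ otherwise.*

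*Proof.* Let $\psi_n^2=2\ln_2n+\beta\ln_3n$. If $M_n(\psi_n)$ has order $\psi_n^{\rho-1}$, the terms of $I(\psi)$ have order

$$\frac1{n\,\ln n\,(\ln_2n)^{(\beta-1-\rho)/2}}.$$

Their sum is finite exactly when $\beta>3+\rho$. If all $\delta_i$ are infinite, then $\rho=1$. By Example 1, $\rho=1$ also for constant positive imprecision, and $\rho=\min(2\alpha,1)$ in (b). $\Box$

## 5 Discussion

Factorization and weak irrelevance give the same exponential bound and the same law of large numbers, but they differ at the next order. Under weak irrelevance, $S_n$ is a supermartingale for each measure in the set. Applying (6) to its martingale part gives the bound of Theorem 1 with $1/x$ in place of $M_n(x)$, whatever the marginals. The proof of Theorem 3(a) then gives $\overline P(A_\beta)=0$ for every $\beta>3$. Under factorization, $n$ coins of imprecision $\delta$ already lose the whole factor $1/x$ when $(1+\delta)^n\ge x$. Imprecision $1/(2n)$ at the $n$th toss is enough to move the critical coefficient from $3$ to $4$.

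The reason is visible in the constructions. Irrelevance restricts what the past can say about the future, whereas factorization lets us choose the past after seeing the future. Departures from the classical test near a critical degree of dependence are also known for lacunary trigonometric series [1], where they arise from the arithmetic of the frequencies.

We have not identified the best constants in Theorems 1 and 2, and we have used a common bound on the ranges of the variables. The range of $x$ in Theorem 2 cannot be enlarged beyond order $n^{1/4}$ uniformly in $\delta$, because Chernoff's bound for our coins is at most $e^{-x^2/2-x^4/(12n)}$. We leave open the missing factor at larger deviations and for unequal ranges.

## A Two auxiliary estimates

The first estimate follows from standard dyadic chaining, applied on short blocks so that the exponent is preserved.

**Lemma 4.** *Let $\mu$ be a measure such that $\int\exp(\sum_{i\le m}\lambda_iY_i)\,d\mu\le\exp(\sum_{i\le m}\lambda_i^2/2)$ for all $\lambda_i\ge0$. Put $T_k=Y_1+\dots+Y_k$. Then for every real $s$,*

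$$\mu\Big(\max_{0\le k\le m}T_k\ge s\Big)\le Ce^{-s_+^2/(2m)}.$$

*Proof.* The mass of $\mu$ is at most $1$, so assume $s>0$. Let $\lambda=s/m$, and let $L=2^p$, with $p\ge0$, be the least power of two such that $\lambda^2L\ge1$. For $0\le jL\le m$, define

$$V_j=\max\{T_k-T_{jL}:\ jL\le k<(j+1)L,\ k\le m\},\qquad d\nu_j=e^{\lambda T_{jL}-\lambda^2jL/2}d\mu.$$

The measure $\nu_j$ satisfies the hypothesis for the variables $Y_i$ with $i>jL$. We claim that $\int e^{\lambda V_j}d\nu_j\le C$. If $p=0$, then $V_j=0$ and the claim is clear.

Otherwise $\lambda^2L<2$. Each sum in the definition of $V_j$ consists of at most one dyadic block of each length $L2^{-q}$, $1\le q\le p$. Fix $z\ge0$. By Markov's inequality, outside a set of $\nu_j$-measure at most

$$\sum_{q\ge1}2^qe^{-(z+2q)^2/2}\le e^{-z^2/2},$$

every block of length $L2^{-q}$ has sum at most $(z+2q)\sqrt{L2^{-q}}$. Outside that set, $\lambda V_j\le C(z+1)$. Integrating this tail bound proves the claim.

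Since $\lambda^2L\ge1$,

$$\int e^{\lambda\max_kT_k}\,d\mu\le C\sum_{0\le jL\le m}e^{\lambda^2jL/2}\le Ce^{\lambda^2m/2}.$$

Markov's inequality finishes the proof. $\Box$

The second estimate concerns fair coins. Its main ingredient is a classical bound for crossing a square-root boundary, which we obtain by mixing likelihood ratios as in Lai and Siegmund [10].

**Lemma 5.** *There is an absolute constant $x_*$ with the following property. For $x_*\le x\le n^{1/4}$, put*

$$t=\min_{2n\le j\le4n}\big(x\sqrt j-(S_j-S_n)\big),\qquad D=\{x\sqrt n/4\le t\le x\sqrt n\}.$$

*Then $U(D)\le e^{-x^2/36}$ and $U(D\cap\{S_n\ge t\})\ge c\,xe^{-x^2/2}$.*

*Proof.* For $a,b>0$, Ville's inequality for the supermartingale $e^{2bS_j-2b^2j}$ gives

$$U(\exists j:\ S_j\ge a+bj)\le e^{-2ab}.\tag{17}$$

In particular $U(\max_{j\le m}S_j\ge r)\le e^{-r^2/(2m)}$ for $r>0$. On $D$, some $S_j-S_n$ with $n\le j\le4n$ is at least $(\sqrt2-1)x\sqrt n$. The first inequality follows, as $(\sqrt2-1)^2/6>1/36$.

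For the second, we begin with the outcomes outside $D$. By concavity, $\sqrt j\ge\sqrt n+(j-n)/(3\sqrt n)$ on $[n,4n]$. So $t<x\sqrt n/4$ implies that for some $j\ge n$,

$$S_j-S_n\ge\tfrac34x\sqrt n+\frac{x(j-n)}{3\sqrt n}.$$

By (17), this has probability at most $e^{-x^2/2}$. The event $S_n\ge t>x\sqrt n$ also has probability at most $e^{-x^2/2}$. As $x_*$ can be taken large, it remains to show $U(S_n\ge t)\ge cxe^{-x^2/2}$.

Let $\tau$ be the first $j\ge2n$ with $S_j\ge x\sqrt j$. The event $A=\{2n<\tau\le4n\}$ is contained in $\{S_n\ge t\}$. For $\lambda$ in $\Lambda=[0.6x/\sqrt n,\ 0.7x/\sqrt n]$, let $U_\lambda$ be the law of independent signs with mean $\tanh\lambda$. For large $x_*$, under $U_\lambda$ the mean of $S_{2n}$ is at most $1.4x\sqrt n$ and the mean of $S_{4n}$ is at least $2.3x\sqrt n$. Chebyshev's inequality then gives

$$U_\lambda(A)\ge U_\lambda\big(S_{2n}<x\sqrt{2n},\ S_{4n}\ge x\sqrt{4n}\big)\ge\tfrac12.$$

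On $A$ we have $S_\tau\le x\sqrt\tau+1$. Also $\ln\cosh\lambda\ge\lambda^2/2-\lambda^4/12$ and $n\lambda^4\le1$. So on $A$, the likelihood ratio at time $\tau$ satisfies

$$e^{\lambda S_\tau}(\cosh\lambda)^{-\tau}\le Ce^{\lambda x\sqrt\tau-\lambda^2\tau/2}.$$

The integral of the right side over all real $\lambda$ is $C\sqrt{2\pi/\tau}\,e^{x^2/2}$. Therefore

$$\frac{x}{20\sqrt n}\le\int_\Lambda U_\lambda(A)\,d\lambda\le\frac{Ce^{x^2/2}}{\sqrt n}\,U(A),$$

which is the required bound. $\Box$
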